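# A Characterization of Differentially Private Optimization with Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every member of a secret set of clients must be served, each by one of its own options: a machine, a facility, a path in a network. We publish a plan that names an option for each of the $N$ potential clients, and we pay for the options that the real clients use. Gupta, Ligett, McSherry, Roth and Talwar introduced such implicit solutions, and gave differentially private algorithms and packing lower bounds for several problems, one problem at a time. *Which problems have good private plans?*

We answer this question, up to factors polylogarithmic in $N$, for every monotone subadditive cost. Packing lower bounds are the only obstruction: if the best packing bound is $\gamma$, then there is an $\epsilon$-differentially private $O(\gamma\log^7N/\epsilon)$-approximation. For constant $\epsilon$, it follows that private optimization is equivalent to non-private optimization from a random half of the clients, and that approximate privacy is no more powerful than pure privacy. For submodular costs, private optimization is also equivalent to online optimization in random order. Every problem in which clients have polynomially many options has a private polylogarithmic approximation.

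These results are information-theoretic. For covering problems of small width we also give a polynomial-time reduction to non-private LP rounding. It yields private polylogarithmic approximations for group Steiner tree and, in quasi-polynomial time, for directed Steiner tree.

## 1 Introduction

Here are three planning tasks:

- Send each patient's test to a laboratory able to run it, without overloading any laboratory.
- Lease a cheap network joining a newsroom to at least one meeting place acceptable to each of its sources.
- Provide each pair of correspondents with routes that survive the failure of a link.

They are instances of unrelated machine scheduling, group Steiner tree and survivable network design. In each, the list of clients is sensitive, and every client on the list imposes a hard constraint. Publishing a cheap feasible solution would reveal that anyone it fails to serve is absent.

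Gupta et al. [GLM+10] proposed to publish instructions instead. The algorithm tells every *potential* client what to do, and is charged only for the clients who are present. We call such instructions a *plan*. They found differentially private plans for vertex cover, set cover, facility location and Steiner forest, each by a method suited to that problem. Their lower bounds all have one form. A private algorithm that succeeds on an input with $n$ clients also succeeds, with probability $e^{-O(n)}$, when it is run on the empty input. One then shows that a good plan cannot be guessed with this probability. This is known as a packing argument.

*Is this the only way in which privacy can be expensive? If a good plan can be guessed with exponentially small probability, can one always be found privately?*

### 1.1 Our Results

We consider all problems whose cost is a monotone subadditive function of the chosen options. The number of options may be arbitrarily large, and the cost needs no further structure. All guarantees are purely multiplicative.

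- **Packing bounds are always nearly tight.** Let $\gamma$ be the best ratio achievable by guessing. Every $1$-private algorithm has ratio at least $\gamma/2$. We give an $\epsilon$-private algorithm with ratio $O(\gamma\log^7N/\epsilon)$ (Theorem 4.1).

- **Privacy costs as much as sampling.** Up to polylogarithmic factors, the best $1$-private ratio equals the best ratio of an algorithm that sees a random half of the clients in the clear and must plan for all of them. It also equals the best $(1,\delta)$-private ratio for $\delta\le N^{-3}$ (Corollary 4.2).

- **Online algorithms give private algorithms.** For submodular costs, which include the usual covering and network design objectives, the private ratio and the random-order competitive ratio agree up to polylogarithmic factors (Theorem 5.1).

- **Few options suffice.** If each client has at most $q$ options, then the private ratio is $\mathrm{polylog}(Nq)/\epsilon$, whatever the subadditive cost (Theorem 6.1).

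- **LP rounding gives efficient private algorithms.** This holds for covering problems of small width, a condition defined in Section 7 (Theorem 7.1).

| Problem | $\epsilon$-private ratio | Time |
|---|---|---|
| Subadditive cost, guessing ratio $\gamma$ | $O(\gamma\log^7N/\epsilon)$ | unrestricted |
| Subadditive cost, sampling ratio $\sigma$ | $O(\sigma\log^8N/\epsilon)$ | unrestricted |
| Subadditive cost, $q$ options per client | $O(\log q\,\log(Nq)\log^7N/\epsilon)$ | unrestricted |
| Submodular cost, online ratio $\omega$ | $O(\omega\log^5N/\epsilon)$ | unrestricted |
| Group Steiner tree, $n$ vertices | $O(\log n\,\log(nN)\log^3N/\epsilon)$ | polynomial |
| Directed Steiner tree, $n$ vertices | $\mathrm{polylog}(n)/\epsilon$ | quasi-polynomial |

*Table 1: Summary of results. All algorithms satisfy pure differential privacy.*

The exponential mechanism does not give Theorem 4.1 directly. One client can change the cost of a plan by as much as the optimum, so scoring plans by their cost is useless. We can instead score a plan by how many clients it serves cheaply. This finds a plan that is cheap on a constant fraction of the clients, but it does not identify them, and the others may be very expensive. Our main step is a private *filter* that identifies such a fraction. It rests on a combinatorial fact: a cheap set can be separated, by a cut with a short description, from any disjoint set that has no large cheap subset.

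We have not optimized the exponents. For small $\epsilon$, our upper and lower bounds on a given problem also differ by a factor $1/\epsilon$.

### 1.2 Related Work

Work on private plans since [GLM+10] has mostly treated individual problems, such as set cover [GKK+24] and facility location [CEF+22, Man24]. On those problems the specialized bounds are better than our general ones. Bhalgat, Chakrabarty and Khanna [BCK11] proved an $\Omega(\log N)$ lower bound for Steiner tree. They also stated in general form that lower bounds on guessing imply lower bounds on privacy; see [HT10] for packing arguments in query release. Theorem 4.1 is a converse to their implication.

The closest earlier characterization is due to Beimel, Nissim and Stemmer [BNS13]. They describe pure private learning, and optimization of bounded low-sensitivity objectives, through data-independent distributions over solutions. In that setting a solution may fail on a fraction of the records, and one application of the exponential mechanism suffices. Private algorithms for covering LPs [HRRU14, ENNV26] likewise leave some constraints unsatisfied. Here every client must be served.

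Plans are instances of the billboard model of [HHR+14]. Kamath, Kumar and Manurangsi [KKM26] study a different extension of implicit solutions, in which an efficient decoder sees the whole input.

We use several known ideas. The separation lemma is a hypergraph version of Yannakakis's clique versus independent set protocol [Yan91], and resembles the fingerprint arguments for hypergraph containers [BMS15, ST15]. That privacy implies generalization is due to [DFH+15], and our proof of the form we need follows the posterior argument of [SNJ23]. Section 5 is related to sample-and-augment algorithms [GKPR07] and to the reductions to random order in [GKL24]. Section 6 uses the entropy argument behind correlation rounding [RT12]. Section 7 combines Clarkson's reweighting [Cla95], the set cover privacy calculation of [GLM+10], and the subsampling lemma of [GKK+24].

## 2 Definitions

There is a public universe $U$ of $N\ge2$ potential clients, and a private set $R\subseteq U$ of real clients. Throughout, $\lambda=\log_2(2N)$ and $0<\epsilon\le1$. "Whp" means with probability $1-O(N^{-4})$. A *$p$-sample* of a set keeps each element independently with probability $p$.

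**Definition 1** ([DMNS06]). An algorithm $M$ is *$(\epsilon,\delta)$-private* if
$$\Pr[M(R)\in\mathcal E]\le e^\epsilon\Pr[M(R')\in\mathcal E]+\delta$$
for all events $\mathcal E$ and all $R,R'$ with $|R\triangle R'|=1$. It is *$\epsilon$-private* if this holds with $\delta=0$.

Privacy parameters add under adaptive composition. Releasing a count plus $\mathrm{Lap}(1/\eta)$ noise is $\eta$-private.

### 2.1 Plans and Their Costs

Each $u\in U$ has a finite nonempty set of *options*. A public function $f$ gives a cost to each set of (client, option) pairs. We assume that $f(\emptyset)=0$, that $f$ is monotone, and that $f(P\cup P')\le f(P)+f(P')$. A *plan* $\phi$ picks an option for every $u\in U$, and
$$\mathsf{cost}(\phi,R)=f(\{(u,\phi(u)):u\in R\}),\qquad \mathsf{OPT}(R)=\min_\phi\mathsf{cost}(\phi,R).$$
An algorithm $M$ has *ratio* $\alpha\ge1$ if $\mathbb E\,\mathsf{cost}(M(R),R)\le\alpha\,\mathsf{OPT}(R)$ for all $R$. Let $\rho_{\epsilon,\delta}$ be the best ratio of an $(\epsilon,\delta)$-private algorithm, and let $\rho_\epsilon=\rho_{\epsilon,0}$.

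Each client $u$ has a *default* option, whose cost when used alone is $\kappa_u\le h\cdot\mathsf{OPT}(\{u\})$. Except in Section 7 we take a cheapest option, so that $h=1$. To *trim* a plan, move to its default every client $u$ with $\mathsf{cost}(\phi,\{u\})>N\kappa_u$.

**Observation 2.1.** *For every $R$, the trimmed plan costs at most $2\,\mathsf{cost}(\phi,R)$, and at most $hN^2\,\mathsf{OPT}(R)$.*

Indeed, each moved client of $R$ has $\kappa_u\le\mathsf{cost}(\phi,R)/N$. After trimming, each client of $R$ alone costs at most $N\kappa_u\le hN\,\mathsf{OPT}(R)$. Subadditivity gives both bounds.

### 2.2 Three Non-Private Ratios

**Definition 2.** The *guessing ratio* $\gamma$ is the least $\alpha\ge1$ with the following property. For every $C\ge0$ and $n\ge1$ there is a distribution $\mu_{C,n}$ on plans such that
$$\Pr_{\phi\sim\mu_{C,n}}[\mathsf{cost}(\phi,A)\le\alpha C]\ge e^{-2n}\quad\text{whenever } |A|=n \text{ and } \mathsf{OPT}(A)\le C.$$

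By the minimax theorem, $\gamma>\alpha$ exactly when there is a distribution over such sets $A$, for some $C$ and $n$, on which each fixed plan costs at most $\alpha C$ with probability less than $e^{-2n}$. Such a distribution is what a packing argument exhibits.

**Definition 3.** An algorithm $M$ has *sampling ratio* $\alpha\ge1$ if $\mathbb E\,\mathsf{cost}(M(S),R)\le\alpha\,\mathsf{OPT}(R)$ for all $R$, where $S$ is a $\frac12$-sample of $R$. The best sampling ratio is $\sigma$.

**Definition 4.** The *online ratio* $\omega$ is the best ratio of an algorithm that is told $|R|$, sees the clients of $R$ in uniformly random order, and fixes each client's option on arrival.

### 2.3 The Exponential Mechanism

Let $\mu$ be a public distribution on a finite set, uniform unless stated otherwise. Let $\mathrm{score}(y)$ change by at most $1$ when a client is added. The exponential mechanism [MT07] with parameter $\eta$ picks $y$ with probability proportional to $\mu(y)e^{\eta\,\mathrm{score}(y)/2}$. It is $\eta$-private. If $\mu\{y:\mathrm{score}(y)\ge v\}\ge e^{-b}$, then
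$$\Pr[\mathrm{score}(y)<v-2(b+t)/\eta]\le e^{-t}.\tag{1}$$
We usually take $t=4\lambda$. When discussing running time, we treat sampling from explicitly given weights and from the Laplace distribution as exact operations.

**Lemma 2.2** ([GKK+24]). *Suppose that adding a client to the input of $M$ multiplies the probability of each output by at most $e$. Then running $M$ on a $p$-sample, with $p\le\frac12$, is $2p$-private.*

*Proof.* Condition on whether the new client is sampled. Each output probability changes by a factor in $[1-p,\,1+(e-1)p]\subseteq[e^{-2p},e^{2p}]$. ∎

## 3 Privacy, Sampling and Guessing

This section shows that a private algorithm gives a sampling algorithm, and that either gives a way to guess.

**Lemma 3.1.** *If $M$ has sampling ratio $\alpha$, and $S$ is a $\frac1k$-sample of $R$ for an integer $k\ge2$, then $\mathbb E\,\mathsf{cost}(M(S),R)\le k\alpha\,\mathsf{OPT}(R)$.*

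*Proof.* Put each client independently and uniformly into one of the sets $S=R_1,R_2,\dots,R_k$. For $j\ge2$, conditioned on $R_1\cup R_j$, the set $R_1$ is a $\frac12$-sample of that union. Hence $\mathbb E\,\mathsf{cost}(M(S),R_1\cup R_j)\le\alpha\,\mathsf{OPT}(R)$. Sum over $j$. ∎

**Lemma 3.2.** *Let $M$ be $(1,\delta)$-private with ratio $\alpha$. If $\delta=0$, then $M$ has sampling ratio $7\alpha$. If $\delta\le N^{-3}$, then $M$ followed by trimming has sampling ratio $28\alpha$.*

*Proof.* Let $R=\{u_1,\dots,u_n\}$, let $S$ be a $\frac12$-sample, and let $\phi$ be the output on $S$. Let $X_i$ indicate whether $u_i\in S$, and set $p_i=\Pr[X_i=1\mid X_{<i},\phi]$.

Fix $X_{<i}$, and let $P_b$ be the law of $\phi$ given also $X_i=b$. Then $p_i<1/7$ exactly on $\mathcal E=\{\phi:P_0(\phi)>6P_1(\phi)\}$. Averaging the privacy guarantee over $X_{>i}$ gives
$$P_0(\mathcal E)\le eP_1(\mathcal E)+\delta\le\tfrac e6P_0(\mathcal E)+\delta.$$
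So $P_1(\mathcal E)\le P_0(\mathcal E)\le2\delta$. Thus all the $p_i$ are at least $1/7$, except with probability $2N\delta$.

Now generate $(\phi,S)$ as follows. Draw $\phi$ from its marginal law, draw independent uniform $\xi_i\in[0,1]$, and successively set $X_i=1$ when $\xi_i\le p_i$. The set $S'=\{u_i:\xi_i\le1/7\}$ is a $\frac17$-sample of $R$ independent of $\phi$. It lies in $S$ except with probability $2N\delta$.

Splitting $R$ at random into seven parts shows that $\mathbb E\,\mathsf{cost}(\phi,R)\le7\,\mathbb E\,\mathsf{cost}(\phi,S')$. For $\delta=0$ this is at most $7\alpha\,\mathsf{OPT}(R)$. For the trimmed algorithm, Observation 2.1 bounds it by $7(2\alpha+2N^3\delta)\,\mathsf{OPT}(R)$. ∎

**Corollary 3.3.** *A $1$-private algorithm with ratio $\alpha$, when run on a $1/\lceil2/\epsilon\rceil$-sample, is $\epsilon$-private with ratio $O(\alpha/\epsilon)$.*

*Proof.* Combine Lemmas 2.2, 3.1 and 3.2. ∎

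It therefore suffices to design $1$-private algorithms.

**Lemma 3.4.** *We have $\gamma\le2\rho_1$ and $\gamma=O(\sigma\log N)$.*

*Proof.* Let $|A|=n$ and $\mathsf{OPT}(A)\le C$. On input $A$, the best $1$-private algorithm costs at most $2\rho_1C$ with probability at least $\frac12$. On the empty input it outputs such a plan with probability at least $e^{-n}/2\ge e^{-2n}$.

For the second bound, let $M$ have sampling ratio $\sigma$, and use Lemma 3.1 with $k=\lceil4\lambda\rceil$. By Markov's inequality, with probability at least $\frac12$ we have both $\mathsf{cost}(M(S),A)\le4k\sigma C$ and $|S|\le n/\lambda$. There are at most $(N+1)^{n/\lambda}\le e^n$ subsets of $U$ with at most $n/\lambda$ elements. Running $M$ on a uniformly random one succeeds with probability at least $e^{-n}/2$. ∎

## 4 Private Subadditive Minimization

**Theorem 4.1.** *For every monotone subadditive cost, $\rho_\epsilon=O(\gamma\log^7N/\epsilon)$. If $f$ is submodular, then $\rho_\epsilon=O(\gamma\log^4N/\epsilon)$.*

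With Lemmas 3.2 and 3.4, this gives the characterization.

**Corollary 4.2.** *For $\delta\le N^{-3}$, the four quantities $\rho_1$, $\rho_{1,\delta}$, $\sigma$ and $\gamma$ are within a factor $O(\log^8N)$ of one another.*

### 4.1 Reduction to a Single Round

We serve a constant fraction of the remaining clients at a time. Fix
$$T=\lceil2^{16}\lambda\rceil,\qquad\eta=1/(4T).$$
A *round* with loss $\Gamma$ and threshold $n_0\ge20\lambda/\eta$ is an algorithm that takes a private set $R$ and a public integer $\nu\in[n_0,N]$, and outputs a plan $\phi$ and a set $W\subseteq U$. It must be $3\eta$-private for each $\nu$. Whenever $\nu\le|R|\le2\nu$, it must achieve
$$|R\cap W|\ge2^{-15}\nu\qquad\text{and}\qquad\mathsf{cost}(\phi,R\cap W)\le\Gamma\,\mathsf{OPT}(R)$$
with probability $1-O(N^{-3})$.

> **Algorithm 1: Serving All Clients**
> 1. **let** $V\leftarrow U$.
> 2. **repeat** $T$ times:
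>    - **let** $\nu\leftarrow\lfloor\frac23(|R\cap V|+\mathrm{Lap}(1/\eta))\rfloor$. **if** $\nu\notin[n_0,N]$, leave the loop.
>    - Run the round on $(R\cap V,\nu)$ to get $(\phi,W)$.
>    - Assign $\phi(u)$ to each $u\in V\cap W$, and **let** $V\leftarrow V\setminus W$.
> 3. Assign defaults to the clients of $V$. **output** the resulting plan, trimmed.

**Lemma 4.3.** *Algorithm 1 is $1$-private and has ratio $O(\Gamma\lambda+hn_0)$.*

*Proof.* Each iteration is $4\eta$-private, and $4\eta T=1$.

Each noise term has magnitude at most $4\lambda/\eta\le n_0/5$ whp. In that case $\nu\ge n_0$ implies $\nu\le|R\cap V|\le2\nu$, and $\nu<n_0$ implies $|R\cap V|\le2n_0$. A successful round removes at least a $2^{-16}$ fraction of $R\cap V$, and $N(1-2^{-16})^T<1$.

So, except with probability $O(N^{-2})$, at most $2n_0$ real clients reach Step 3, and the untrimmed plan costs at most $(T\Gamma+2hn_0)\,\mathsf{OPT}(R)$. By Observation 2.1, trimming at most doubles this cost, and failures add $O(h)\,\mathsf{OPT}(R)$ to the expectation. ∎

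We now construct a round with $n_0=K\lambda/\eta$, where $K$ is a sufficiently large absolute constant. It has three $\eta$-private steps: choosing a budget, choosing a plan, and filtering. The utility statements below assume $\nu\le|R|\le2\nu$.

### 4.2 Choosing a Budget and a Plan

Let $\mathcal C=\{2^j\kappa_u:u\in U,\ 0\le j\le\lceil\log_2N\rceil\}$. The optimum lies between $\max_{u\in R}\kappa_u$ and $N$ times this value. Hence $\mathcal C$ contains a number in $[\mathsf{OPT}(R),2\,\mathsf{OPT}(R)]$.

Let $\mathrm{srv}_C(R)$ be the largest size of a set $A\subseteq R$ with $\mathsf{OPT}(A)\le C$. Write $C^-$ for the predecessor of $C$ in $\mathcal C$, and take $\mathrm{srv}_{C^-}=0$ if there is none. Choose $C\in\mathcal C$ by the exponential mechanism with parameter $\eta$ and score
$$\min\{\mathrm{srv}_C(R),\ |R|-\mathrm{srv}_{C^-}(R)\}.$$

**Lemma 4.4.** *This choice is $\eta$-private. Whp, $C\le2\,\mathsf{OPT}(R)$ and $\mathrm{srv}_C(R)\ge\nu/4$.*

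*Proof.* Adding a client increases each $\mathrm{srv}_C$ by an amount in $[0,1]$, so the score has sensitivity $1$. The least $C$ with $\mathrm{srv}_C(R)\ge|R|/2$ has score at least $\nu/2$. By (1), the chosen score is at least $\nu/4$ whp. If $C^-\ge\mathsf{OPT}(R)$, the score is zero. So the chosen $C$ is at most the least member of $\mathcal C$ that is at least $\mathsf{OPT}(R)$. ∎

A guess for all of $R$ is too unlikely for an $\eta$-private mechanism to amplify. The next lemma lets us use the guesses intended for smaller sets.

**Lemma 4.5.** *Let $\mathsf{OPT}(A)\le C$ and $1\le k\le|A|$. With probability at least $e^{-3k}$ over $\phi\sim\mu_{C,k}$, there is a set $Z\subseteq A$ with*
$$|Z|\ge2^{-11}|A|\qquad\text{and}\qquad\mathsf{cost}(\phi,Z)\le2|A|\gamma C/k.$$

*Proof.* Call a $k$-subset of $A$ *good* if $\phi$ costs at most $\gamma C$ on it. The expected fraction of good subsets is at least $e^{-2k}$. So the fraction is at least $e^{-3k}$ with probability at least $e^{-2k}-e^{-3k}\ge e^{-3k}$. Fix such a $\phi$.

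Start with $Z=\emptyset$. While some good set has at least $k/2$ elements outside $Z$, add it to $Z$. There are at most $2|A|/k$ additions, which gives the cost bound. At the end every good set has at least half of its elements in $Z$. A uniformly random $k$-subset has this property with probability at most $2^k(|Z|/|A|)^{k/2}$. Therefore $|Z|/|A|\ge e^{-6}/4\ge2^{-11}$. ∎

Set $k=\lfloor2^{-18}\eta\nu\rfloor\ge1$ and $D=4\nu\gamma C/k=O(\gamma\lambda C)$. Given $\phi$, call a set $A\subseteq U$ *cheap* if $\mathsf{cost}(\phi,A)\le D$. Subsets of cheap sets are cheap. Let $\mathrm{rk}(R)$ be the size of a largest cheap subset of $R$. Adding a client increases it by $0$ or $1$.

Choose $\phi$ by the exponential mechanism with parameter $\eta$, base distribution $\mu_{C,k}$ and score $\mathrm{rk}(R)$. By Lemmas 4.4 and 4.5 and inequality (1), whp
$$\mathrm{rk}(R)\ge2^{-13}\nu-(6k+8\lambda)/\eta\ge2^{-14}\nu\qquad\text{and}\qquad D=O(\gamma\lambda)\,\mathsf{OPT}(R).\tag{2}$$
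From now on $\phi$ is public, and so is the family of cheap sets.

### 4.3 A Separation Lemma

**Lemma 4.6.** *For every $s\ge1$ there is a family $\mathcal X_s$ of subsets of $U$, with $\ln|\mathcal X_s|\le(s-1)\lambda^2$, that has the following property. If $A$ is cheap, $B$ has no cheap subset of size $s$, and $A\cap B=\emptyset$, then some $X\in\mathcal X_s$ contains $A$ and is disjoint from $B$.*

*Proof.* For each $V\subseteq U$ we build a family $\mathcal X(V)$ of subsets of $V$ that separates all such pairs $A,B\subseteq V$. Let $\mathcal X(\emptyset)=\{\emptyset\}$.

For nonempty $V$, color the sets $F\subseteq V$ of size at most $s$, from largest to smallest. A set of size $s$ is red if it is cheap. A smaller set $F$ is red if $F\cup\{u\}$ is red for at least half of the $u\in V\setminus F$. All other sets are blue. For $|F|<s$ let
$$V_F=\{u\in V\setminus F:\ F\cup\{u\}\text{ and }F\text{ have different colors}\}.$$
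The coloring rule gives $|V_F|\le|V|/2$.

*Case 1: $\emptyset$ is blue.* Let $\mathcal X(V)$ consist of the sets $F\cup X'$, where $|F|<s$ and $X'\in\mathcal X(V_F)$. Given $A$ and $B$, take a maximal blue $F\subseteq A$. Every $s$-subset of $A$ is red, so $|F|<s$. Maximality gives $A\subseteq F\cup V_F$. If $X'$ separates $A\cap V_F$ from $B\cap V_F$, then $F\cup X'$ separates $A$ from $B$.

*Case 2: $\emptyset$ is red.* Let $\mathcal X(V)$ consist of the sets $(V\setminus(F\cup V_F))\cup X'$, with $F$ and $X'$ as before. Take a maximal red $F\subseteq B$. Every $s$-subset of $B$ is blue, so $|F|<s$ and $B\subseteq F\cup V_F$. Since $A$ is disjoint from $F$, an $X'$ that separates $A\cap V_F$ from $B\cap V_F$ again gives the required set.

The recursion has depth at most $\lfloor\log_2N\rfloor+1\le\lambda$. At each level there are at most $(N+1)^{s-1}\le e^{(s-1)\lambda}$ choices of $F$. Take $\mathcal X_s=\mathcal X(U)$. ∎

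### 4.4 The Filter

Let $\mathrm{ex}_j(R)$ be the least number of clients that must be deleted from $R$ to leave a union of $j$ cheap sets. In particular, $\mathrm{ex}_0(R)=|R|$. Adding a client increases $\mathrm{ex}_j$ by $0$ or $1$.

The filter shrinks this excess geometrically while $j$ grows linearly. It protects only one largest cheap set at each step. This is what keeps $j$ from growing geometrically.

> **Algorithm 2: The Filter**
> 1. **let** $\theta\leftarrow2^{-17}$, $L\leftarrow\lceil8\lambda^3/(\theta\eta)\rceil$, $d_i\leftarrow2\nu\theta^i$ for $i\ge0$, and $W_0\leftarrow\{u:\{u\}\text{ is cheap}\}$.
> 2. **for** $i=1,2,\dots$, as long as $d_{i-1}\ge L$:
>    - **let** $s\leftarrow\lceil2d_{i-1}/L\rceil$.
>    - **pick** $X\in\mathcal X_s$ by the exponential mechanism with parameter $\eta/\lambda$ and score $\mathrm{rk}(R\cap W_{i-1}\cap X)-\mathrm{ex}_{iL}(R\cap W_{i-1}\cap X)$.
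>    - **let** $W_i\leftarrow W_{i-1}\cap X$.
> 3. **output** the last set $W_i$ as $W$.

**Lemma 4.7** (Privacy). *Algorithm 2 is $\eta$-private.*

*Proof.* Each score is the difference of two functions whose increments lie in $\{0,1\}$, so it has sensitivity $1$. The number of iterations does not depend on $R$. It is at most $\lambda$, because $d_0\le2N$. ∎

**Lemma 4.8** (Utility). *With probability $1-O(N^{-3})$, we have $|R\cap W|\ge\mathrm{rk}(R)-2^{-15}\nu$ and $\mathsf{cost}(\phi,R\cap W)=O(\lambda^5D)$.*

*Proof.* Write $R_i=R\cap W_i$. Then $\mathrm{rk}(R_0)=\mathrm{rk}(R)$ and $\mathrm{ex}_0(R_0)\le d_0$. We show by induction that iteration $i$ achieves, whp,
$$\mathrm{ex}_{iL}(R_i)\le d_i\qquad\text{and}\qquad\mathrm{rk}(R_i)\ge\mathrm{rk}(R_{i-1})-d_i.\tag{3}$$

By hypothesis, $R_{i-1}$ is the union of $(i-1)L$ cheap sets and a set $E$ with $|E|\le d_{i-1}$. Let $A$ be a largest cheap subset of $R_{i-1}$. Remove cheap $s$-sets from $E\setminus A$ for as long as possible, and call the remainder $B$. At most $d_{i-1}/s\le L/2$ sets are removed.

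Lemma 4.6 gives an $X\in\mathcal X_s$ that contains $A$ and avoids $B$. The set $R_{i-1}\cap X$ is covered by the $(i-1)L$ old cheap sets, the removed sets, and $A$. These number at most $iL$. So $X$ has score exactly $\mathrm{rk}(R_{i-1})$.

By (1), whp the chosen score falls short of this value by at most
$$\frac{2\lambda}{\eta}\Big(\frac{2d_{i-1}\lambda^2}{L}+4\lambda\Big)\le\frac{8\lambda^3}{\eta}\cdot\frac{d_{i-1}}L\le d_i,$$
where we used $d_{i-1}\ge L$ and $\lambda\ge2$. The shortfall is the sum of the nonnegative quantities $\mathrm{rk}(R_{i-1})-\mathrm{rk}(R_i)$ and $\mathrm{ex}_{iL}(R_i)$. This proves (3).

The total loss in $\mathrm{rk}$ is at most $\sum_{i\ge1}d_i\le4\theta\nu=2^{-15}\nu$. When the loop ends, the excess is less than $L$, and each excess client is cheap by itself. Thus $R\cap W$ is a union of at most $(\lambda+1)L=O(\lambda^5)$ cheap sets. ∎

*Proof of Theorem 4.1.* By (2) and Lemmas 4.7 and 4.8, the three steps form a round with $\Gamma=O(\gamma\lambda^6)$ and $n_0=O(\lambda^2)$. Lemma 4.3 and Corollary 3.3 give the first bound.

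If $f$ is submodular, a simpler filter works. Let $s=\lfloor2^{-17}\eta\nu/\lambda\rfloor\ge1$. For each cheap $F$ with $|F|\le s$, define
$$W_F=\{u\in U:\mathsf{cost}(\phi,F\cup\{u\})-\mathsf{cost}(\phi,F)\le D/s\}.$$
Every cheap set $A$ lies in some $W_F$. To see this, start from $F=\emptyset$ and keep adding clients of $A$ whose marginal cost exceeds $D/s$; this stops within $s$ steps.

Choose $F$ by the exponential mechanism with parameter $\eta$ and score $|R\cap W_F|$. Whp the score is at least $\mathrm{rk}(R)-2(s\lambda+4\lambda)/\eta\ge2^{-15}\nu$. Submodularity gives $\mathsf{cost}(\phi,R\cap W_F)\le D+2\nu D/s=O(\lambda^2D)$. Hence $\Gamma=O(\gamma\lambda^3)$, and the second bound follows. ∎

### 4.5 Lower Bounds

By Lemma 3.4, every problem has $\rho_\epsilon\ge\gamma/2$. The factor $1/\epsilon$ in Theorem 4.1 cannot be reduced to $\epsilon^{-a}$ for a fixed $a<1$. Vertex cover on $n$ vertices has $\rho_1=O(1)$, and hence $\gamma=O(1)$, but it has $\rho_\epsilon=\Omega(1/\epsilon)$ for all $\epsilon>1/n$ [GLM+10].

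At least one logarithm is needed in Corollary 4.2. Rooted Steiner tree, with paths to the root as options, has $\rho_1=\Omega(\log N)$ on some metrics [BCK11]. Its sampling ratio is at most $3$, by the usual sample-and-augment argument. Buy an optimal tree on the sample $S$ and the root $r$, and join every other client to its nearest point in $S\cup\{r\}$. The expected cost of these connections equals $\mathbb E\sum_{u\in S}d(u,(S\setminus\{u\})\cup\{r\})$. The sum is at most the cost of a minimum spanning tree on $S\cup\{r\}$, which is at most $2\,\mathsf{OPT}(R)$.

## 5 Online Algorithms and Network Design

**Theorem 5.1.** *If $f$ is submodular, then $\rho_\epsilon=O(\omega\log^5N/\epsilon)$. Conversely, $\omega=O(\rho_1\log N)$.*

*Proof.* For the first claim it suffices to show $\gamma=O(\omega\lambda)$. Let $|A|=n$ and $\mathsf{OPT}(A)\le C$. Choose $t$ uniformly from $\{0,\dots,\lceil n/\lambda\rceil-1\}$. Run the best online algorithm on the first $t$ clients of a random ordering of $A$. Define a plan in which these clients keep their options, and every other $u\in U$ gets the option it would receive if it arrived next.

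Let $P_j$ be the set of pairs that the online algorithm chooses in its first $j$ steps. By submodularity, the expected cost of the plan on $A$ is at most
$$\mathbb E f(P_t)+n\,\mathbb E[f(P_{t+1})-f(P_t)]\le\omega C+\lambda\omega C,$$
since the average over $t$ telescopes. So the cost is at most $2(1+\lambda)\omega C$ with probability at least $\frac12$.

The plan depends on $A$ only through $n$ and the first $t$ arrivals. A uniformly random sequence of $t$ distinct clients of $U$ equals these arrivals with probability at least $N^{-t}\ge e^{-n}$. This gives the required distribution $\mu_{C,n}$.

For the converse, draw $|R|$ uniform numbers in $[0,1]$ and attach them in increasing order to the arriving clients. The clients then have independent uniform times. For $1\le j\le\lceil\log_2N\rceil$, serve the clients with times in $[2^{-j},2^{-j+1})$ by running the best sampling algorithm on the clients with earlier times. The latter form a $\frac12$-sample of the clients with times below $2^{-j+1}$. So each $j$ costs at most $\sigma\,\mathsf{OPT}(R)$ in expectation. The remaining clients number at most one in expectation, and take their defaults. Finally, $\sigma\le7\rho_1$ by Lemma 3.2. ∎

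The cost of a union of purchased resources is submodular. An online algorithm that buys resources fits Definition 4, since each client can take on arrival an option among the resources bought so far.

On $n$-vertex undirected graphs, $\mathrm{polylog}(n)$-competitive algorithms are known for node-weighted Steiner forest [HLP13] and for buy-at-bulk with unit demands, where each edge has its own fixed and per-unit costs [CEKP18]. Edge-connectivity network design with requirements at most $r\le n$ has an $r\cdot\mathrm{polylog}(n)$-competitive algorithm [GKR12].

**Corollary 5.2.** *Node-weighted Steiner forest and non-uniform buy-at-bulk have $\epsilon$-private algorithms with ratio $\mathrm{polylog}(n)/\epsilon$. Survivable network design has one with ratio $r\cdot\mathrm{polylog}(n)/\epsilon$.*

## 6 Clients with Few Options

If each client has $q$ options, a uniformly random plan is optimal with probability at least $q^{-n}$. We improve this to $e^{-2n}$ by guessing the options of a few clients. Given these, the options in any small block of other clients are nearly independent.

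**Theorem 6.1.** *If every client has at most $q\ge2$ options, then $\gamma=O(\log q\,\log(Nq))$. Hence $\rho_\epsilon=O(\log q\,\log(Nq)\log^7N/\epsilon)$.*

*Proof.* Fix $C$ and $n$. By the minimax theorem, we may assume that $A$ is drawn from a known distribution on $n$-sets with optimum at most $C$. We need a random plan, independent of $A$, that succeeds with probability $e^{-2n}$.

Let $\ell=\lceil\ln q\rceil$ and $b=\ell\ln(Nq)$. If $n<b$, the defaults cost at most $bC$. Otherwise let $s=\lfloor n/b\rfloor\ge1$, and note that $\ell s\le n$.

Fix an optimal assignment for each $A$, and list its pairs in uniformly random order as $Y_i=(u_i,o_i)$. For $0\le j<n$, consider the conditional entropy
$$H_j=H(o_{j+1}\mid u_{j+1},Y_1,\dots,Y_j)\in[0,\ln q].$$
The $Y_i$ are exchangeable, so $H_j$ is nonincreasing in $j$. Hence some $t\in\{0,s,\dots,(\ell-1)s\}$ has $H_t-H_{t+s-1}\le1$. Let $Z=(Y_1,\dots,Y_t)$.

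For each possible value $z$ of $Z$, define a random plan $\phi_z$. The clients listed in $z$ take their listed options. Every other client $u$ independently draws its option from the law of $o_{t+1}$ given $Z=z$ and $u_{t+1}=u$. It takes its default if this law is undefined.

Split the positions $t+1,\dots,n$ into at most $\lceil n/s\rceil$ blocks of size at most $s$. For a block $I$, let $P_I$ be the law of $o_I$ given $(Z,u_I)$. Let $Q_I$ be the law of the options that $\phi_Z$ gives to the clients $u_I$. The chain rule and exchangeability give $H(o_I\mid Z,u_I)\ge|I|\,H_{t+s-1}$. Therefore
$$\mathbb E\,\mathrm{KL}(P_I\|Q_I)=|I|\,H_t-H(o_I\mid Z,u_I)\le|I|.$$

Every assignment in the support of $P_I$ is part of an optimal assignment, and so costs at most $C$. By Jensen's inequality, $Q_I$ gives this support probability at least $\exp(-\mathrm{KL}(P_I\|Q_I))$. Given all the $Y_i$, the plan treats different blocks independently. So all blocks cost at most $C$ with probability at least
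$$\mathbb E\exp\Big(-\sum_I\mathrm{KL}(P_I\|Q_I)\Big)\ge e^{-n}.$$
In that case $\mathsf{cost}(\phi_Z,A)\le(1+\lceil n/s\rceil)C=O(b)\,C$.

Finally, $Z$ takes at most $(Nq)^t\le e^n$ values. Using $\phi_z$ for a uniformly random value $z$ succeeds with probability at least $e^{-2n}$. ∎

The theorem gives polylogarithmic private ratios for scheduling on unrelated machines under any monotone norm of the loads. It does the same for non-metric facility location with soft capacities, and for minimizing congestion in directed graphs along paths with polylogarithmically many edges. Dependence on $q$ is unavoidable, since set cover with $q$ sets can require ratio $\Omega(\log q/\epsilon)$ [GLM+10].

## 7 An Efficient Algorithm for Covering

In a *cut covering problem* there are $m$ resources with costs $c_i>0$. Each client $u$ has a nonempty family $\mathcal Q_u$ of nonempty sets of resources, called its *cuts*. An option for $u$ is a set of resources that meets all its cuts, and we pay for the union of the options used. We make three assumptions.

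- *Separation.* Given nonnegative weights on the resources, a lightest cut of any client can be found in polynomial time.
- *Rounding.* A polynomial-time algorithm takes any $W\subseteq U$ and any $x\ge0$ with $x(Q)\ge1$ for all cuts $Q$ of clients in $W$. It returns a set meeting these cuts, of expected cost at most $\beta\,c\cdot x$. This also holds when some costs are replaced by zero.
- *Width $h\ge1$.* In every minimal option and for every $t>0$, the resources of cost at most $t$ have total cost at most $ht$.

The last assumption holds, for example, if minimal options have at most $h$ resources. Let $\Lambda=\log_2(2Nm)$.

**Theorem 7.1.** *Under these assumptions there is an $\epsilon$-private algorithm with ratio $O((\beta\lambda^2+h\lambda^3\Lambda)/\epsilon)$. It runs in time polynomial in $N$ and the size of the public instance.*

To find the default of $u$, take the least $t$ for which the resources of cost at most $t$ form an option, and choose a minimal option among them. It costs at most $ht\le h\cdot\mathsf{OPT}(\{u\})$.

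We build a round with $n_0=K\Lambda/\eta$. Choose the budget as in Section 4.2, using $\mathcal C=\{2^jc_i:i\le m,\ 0\le j\le\lceil\log_2m\rceil\}$ and the LP value
$$\mathrm{srv}_C(R)=\max\Big\{\sum_{u\in R}t_u:\ x\ge0,\ c\cdot x\le C,\ 0\le t_u\le1,\ t_u\le x(Q)\ \text{for all }Q\in\mathcal Q_u\Big\}.$$
Adding a client increases this value by an amount in $[0,1]$, and the value is $|R|$ when $C\ge\mathsf{OPT}(R)$. Also, $\mathcal C$ meets $[\mathsf{OPT}(R),2\,\mathsf{OPT}(R)]$ and $\ln|\mathcal C|=O(\Lambda)$. So Lemma 4.4 holds with the same proof. Set
$$p=\frac\eta2,\qquad J=\Big\lfloor\frac{p\nu}{32\Lambda}\Big\rfloor,\qquad\tau=\frac{2^{14}\lambda\Lambda C}{p\nu}.$$
Call a resource *light* if it costs at most $\tau$, and call a cut *live* if it contains no light resource.

The algorithm keeps public weights $r_u>0$ on all potential clients. It repeatedly solves the public program
$$\min\ c\cdot x+\tau\sum_{u\in U}r_uz_u\quad\text{s.t.}\quad x(Q)+z_u\ge1\ \text{ for } u\in U \text{ and live }Q\in\mathcal Q_u,\qquad x,z\ge0.\tag{4}$$
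The dual has variables $y_{u,Q}\ge0$, subject to $\sum_Qy_{u,Q}\le\tau r_u$ and $\sum_u\sum_{Q\ni i}y_{u,Q}\le c_i$. We can separate over (4) by giving the light resources weight $1$. So the ellipsoid method [GLS88] deterministically finds an optimal solution and a basic optimal dual solution in polynomial time. Define
$$W=\{u:z_u=0\},\qquad w_i(u)=\frac1{c_ir_u}\sum_{Q\ni i}y_{u,Q},\qquad w_i(S)=\sum_{u\in S}w_i(u).$$
Live cuts contain only resources of cost above $\tau$, so the dual constraints give
$$0\le w_i(u)\le1\qquad\text{and}\qquad\sum_{u\in U}r_uw_i(u)\le1.\tag{5}$$

> **Algorithm 3: An Efficient Round**
> 1. Choose $C$. **let** $S$ be a $p$-sample of $R$, and $r_u\leftarrow1/N$ for all $u\in U$.
> 2. **for** $j=1,\dots,J$:
>    - Solve (4), obtaining $x^j$, $W^j$ and $w^j$.
>    - **pick** a resource $i_j$ with probability proportional to $\exp(w^j_{i_j}(S)/(2\lambda))$.
>    - **let** $r_u\leftarrow r_u(1+w^j_{i_j}(u))$ for all $u\in U$.
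> 3. **pick** $j$ by the exponential mechanism with parameter $\eta$ and score $|R\cap W^j|$.
> 4. Give the light resources cost $0$, and set their coordinates in $x^j$ to $1$. Round this vector for the clients $W^j$, keeping the cheapest result $B$ of $\lceil4\lambda\rceil$ independent runs.
> 5. **output** $W^j$, and the plan that gives each of its clients a minimal option inside $B$ and gives all other clients their defaults.

The constraint matrix has $0/1$ entries and the dual solutions are basic. Hence each update adds only polynomially many bits to the weights, and the round runs in polynomial time.

### 7.1 Privacy Analysis

**Lemma 7.2.** *Algorithm 3 is $3\eta$-private.*

*Proof.* Fix $C$ and a sequence $i_1,\dots,i_J$. These determine all the weights and LP solutions. By (5), each update adds at most $1$ to $\sum_ur_u$, so this sum never exceeds $1+J\le2N$. Since $1+w\ge2^w$ for $w\in[0,1]$, every $u\in U$ satisfies
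$$\sum_{j=1}^Jw^j_{i_j}(u)\le\log_2(2N^2)\le2\lambda.\tag{6}$$

The probability of the sequence is a product of $J$ fractions. Adding $u$ to $S$ decreases none of the denominators. By (6), it multiplies the product of the numerators by at most $e$. So the sequence is $\eta$-private, by Lemma 2.2. The choices of $C$ and $j$ are each $\eta$-private, and the remaining steps do not look at $R$. ∎

### 7.2 Utility Analysis

**Lemma 7.3.** *Whp some $j$ has $|R\cap W^j|>\nu/100$.*

*Proof.* Fix a budget $C$ satisfying Lemma 4.4. Let $(x^*,t^*)$ attain $\mathrm{srv}_C(R)\ge\nu/4$. The following four statements hold whp.

1. $|S|\le4p\nu$.
2. $\sum_{u\in S}t_u^*\ge p\nu/8$.
3. Every set $W$ that can arise in Step 2 and has $|R\cap W|\le\nu/100$ also has $|S\cap W|\le p\nu/16$.
4. For every $j$, $w^j_{i_j}(S)\ge\max_iw^j_i(S)-12\lambda\Lambda$.

The first two are Chernoff bounds. For the third, each such $W$ fails with probability at most $2^{-p\nu/16}$, because $p\nu/16$ is at least six times the mean. At most $(2m)^J\le2^{p\nu/32}$ sets can arise, and the list of these sets does not depend on $S$. The fourth follows from (1) with $t=5\lambda$ and a union bound.

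Suppose that every $j$ has $|R\cap W^j|\le\nu/100$. Then $\sum_{u\in S\setminus W^j}t^*_u\ge p\nu/16$ for every $j$. For $u\in S\setminus W^j$, complementary slackness in iteration $j$ gives $\sum_Qy_{u,Q}=\tau r_u$. Hence
$$\sum_ic_ix_i^*w^j_i(u)=\frac1{r_u}\sum_Qy_{u,Q}\,x^*(Q)\ge\tau t_u^*.$$
Summing over these $u$ and using $c\cdot x^*\le C$, we get
$$\max_iw^j_i(S)\ge\frac{\tau p\nu}{16C}=1024\lambda\Lambda.$$
So $w^j_{i_j}(S)\ge1012\lambda\Lambda$ for every $j$. But by (6), the average of these numbers is at most $2\lambda|S|/J\le512\lambda\Lambda$. This is a contradiction. ∎

*Proof of Theorem 7.1.* By Lemma 7.3 and (1), whp the selected set contains at least $\nu/200$ real clients.

The solution $x=0$, $z=1$ is feasible in (4), and the weights sum to at most $J$ whenever (4) is solved. So $c\cdot x^j\le\tau J=O(\lambda C)$. The modified vector in Step 4 covers every cut of every client in $W^j$. By Markov's inequality, whp the resources of $B$ that are not light cost $O(\beta\lambda C)$.

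Each client uses light resources of total cost at most $h\tau$. Over all real clients this adds at most $2\nu h\tau=O(h\lambda^2\Lambda C)$. Thus Algorithm 3 is a round with $\Gamma=O(\beta\lambda+h\lambda^2\Lambda)$. Apply Lemma 4.3 and Corollary 3.3. ∎

### 7.3 Group and Directed Steiner Tree

In group Steiner tree we have a public rooted graph on $n$ vertices with positive edge lengths, and a public list of $N$ groups of vertices. The private input says which groups must be connected to the root. In directed Steiner tree, the private input is the set of vertices that must be reachable from the root.

**Corollary 7.4.** *Group Steiner tree has a polynomial-time $\epsilon$-private algorithm with ratio $O(\log n\,\log(nN)\log^3N/\epsilon)$. Directed Steiner tree has a quasi-polynomial-time $\epsilon$-private algorithm with ratio $\mathrm{polylog}(n)/\epsilon$.*

*Proof.* On a tree with $m$ edges, group Steiner tree is a cut covering problem whose minimal options are paths. Its cut LP can be rounded with $\beta=O(\log(2m)\log N)$, for any nonnegative costs [GKR00].

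For an undirected graph, sample a dominating tree with expected stretch $O(\log n)$, whose leaves are the vertices and whose edge lengths double from each level to the next [FRT04]. The tree does not depend on the private input. Label each node by a leaf below it, and map each tree edge to a fixed shortest path between the labels of its ends. This increases lengths by at most a constant factor. A path in the tree has at most two edges on each level, so $h=4$. This remains true after suppressing nodes of degree two, which leaves $m\le2n$. Apply Theorem 7.1.

For a directed graph, form the tree of all simple paths from the root with at most $\ell=\lceil\log_2n\rceil$ edges in the metric closure. The group of a vertex consists of the paths that end at it. By height reduction [Zel97, HRZ01], the optimum for any $k$ terminals grows by a factor $O(\ell k^{1/\ell})=O(\log n)$. Solutions in the tree map back to the graph at no greater cost. Apply Theorem 7.1 with $h=\ell$ and $m=n^{O(\log n)}$. ∎

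## References

[BCK11] A. Bhalgat, D. Chakrabarty, S. Khanna. Optimal lower bounds for universal and differentially private Steiner trees and TSPs. APPROX 2011.

[BMS15] J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. J. Amer. Math. Soc., 2015.

[BNS13] A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of private learners. ITCS 2013.

[CEF+22] V. Cohen-Addad, Y. Esencayi, C. Fan, M. Gaboardi, S. Li, D. Wang. On facility location problem in the local differential privacy model. AISTATS 2022.

[CEKP18] D. Chakrabarty, A. Ene, R. Krishnaswamy, D. Panigrahi. Online buy-at-bulk network design. SIAM J. Comput., 2018.

[Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.

[DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.

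[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[ENNV26] A. Ene, H. L. Nguyen, T. D. Nguyen, A. Vladu. Solving positive linear programs with differential privacy. arXiv:2604.26838.

[FRT04] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci., 2004.

[GKK+24] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML 2024.

[GKL24] A. Gupta, G. Kehne, R. Levin. Set covering with our eyes wide shut. SODA 2024.

[GKPR07] A. Gupta, A. Kumar, M. Pál, T. Roughgarden. Approximation via cost sharing: simpler and better approximation algorithms for network design. J. ACM, 2007.

[GKR00] N. Garg, G. Konjevod, R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. J. Algorithms, 2000.

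[GKR12] A. Gupta, R. Krishnaswamy, R. Ravi. Online and stochastic survivable network design. SIAM J. Comput., 2012.

[GLM+10] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010; arXiv:0903.4510.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[HHR+14] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC 2014.

[HLP13] M. Hajiaghayi, V. Liaghat, D. Panigrahi. Online node-weighted Steiner forest and extensions via disk paintings. FOCS 2013.

[HRRU14] J. Hsu, A. Roth, T. Roughgarden, J. Ullman. Privately solving linear programs. ICALP 2014.

[HRZ01] C. Helvig, G. Robins, A. Zelikovsky. An improved approximation scheme for the group Steiner problem. Networks, 2001.

[HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

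[KKM26] P. Kamath, R. Kumar, P. Manurangsi. Differential privacy meets fixed parameter tractability: algorithms and lower bounds. arXiv:2609.12508.

[Man24] P. Manurangsi. Improved lower bound for differentially private facility location. arXiv:2403.04874.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[SNJ23] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS 2023.

[ST15] D. Saxton, A. Thomason. Hypergraph containers. Invent. Math., 2015.

[Yan91] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci., 1991.

[Zel97] A. Zelikovsky. A series of approximation algorithms for the acyclic directed Steiner tree problem. Algorithmica, 1997.
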